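# Exact penalization of mixed and hybrid FEM for elliptic optimal control problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing a hybrid Raviart–Thomas discretization makes the state and adjoint equations of a control problem positive-definite, but it leaves the optimality system indefinite and causes an error of the order of the penalty parameter. A modified penalization without these two defects is given for the distributed control of the Dirichlet Poisson problem, with the state and its gradient in the cost. Elements of any order on shape-regular simplicial meshes are allowed. A sparse, uniformly convex quadratic functional of a flux, a hybrid scalar variable and the control is constructed. For every control, its minimum over the first two variables equals the unpenalized discrete cost, so arbitrary control constraints may be imposed. The state and the adjoint state are recovered element by element. Any parameter below the first Dirichlet eigenvalue is admissible on sufficiently fine meshes, and this threshold is sharp for the construction. Without control constraints, an explicit variant has condition number at most 6 relative to its two diagonal blocks, for all meshes, orders and cost parameters.

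## 1 Introduction

This paper is concerned with penalty methods for the linear-quadratic problem

$$\min_q\ J(u,\nabla u,q):=\frac\alpha2\|u-u_d\|^2+\frac\beta2\|\nabla u-\sigma_d\|^2+\frac\gamma2\|q\|^2, \tag{1}$$

in which the state and the control are related by

$$-\Delta u=f+q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{2}$$

Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz polytope, the data are square integrable, and $\|\cdot\|$ is the $L^2$-norm. We assume $\alpha,\beta\ge0$, $\alpha+\beta>0$ and $\gamma>0$. The first Dirichlet eigenvalue of $-\Delta$ in $\Omega$ is denoted by $\Lambda$.

Peralta [13] discretizes (1)–(2) by the hybrid Raviart–Thomas method [1] and, following Bercovier [3], penalizes the scalar variable and the multiplier. The state and adjoint equations then become symmetric positive-definite systems for the fluxes, which are solved inside a gradient iteration. For even order $k$ and smooth solutions, the post-processed control has error $O(h^{k+2}+|\varepsilon|)$. Thus the penalty parameter $\varepsilon$ must vanish with the mesh size, and the conditioning deteriorates accordingly.

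We ask whether this price has to be paid. *Is there a sparse quadratic penalization, with a parameter independent of $h$, that causes no error at all and makes the whole control problem positive-definite?*

The answer is yes. Let $\xi$ be a Raviart–Thomas field, and let $\hat v$ be a hybrid scalar variable with cell component $v$ and discrete gradient $G\hat v$. The functional is

$$J(v,G\hat v,q)+\tfrac12\big\|\big(\xi-G\hat v+t\beta(G\hat v-\sigma_d),\ \operatorname{div}\xi+f+q+t\alpha(v-u_d)\big)\big\|_{B^{-1}}^2,$$

where $t>0$ is fixed and $B$ acts element by element. The residual of the state equation is shifted by the gradient of the tracking terms, so the penalty does not vanish on the feasible set. The minimizing $\hat v$ is the state minus $t$ times the adjoint state, and the shifted residual tells how to separate the two.

Several related methods are known.

- The iterated penalty method removes the penalization error in the limit of repeated solves; see [8] for recent estimates.
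- Least-squares penalization of the cost [4] requires the weight of the residual to tend to infinity. The cost majorants of [10, 11] also lead to problems without a state equation, but they reach the optimal value in a limit of auxiliary parameters.
- Fletcher's smooth penalty function is exact for a finite parameter, but each evaluation requires a global linear solve [7].
- Führer and Karkulik [9] obtain a coercive method from the residuals of the state and adjoint equations. It carries the state, the adjoint state and both fluxes, and with control constraints it is a nonsymmetric variational inequality.

The present formulation is symmetric also with control constraints, has one scalar variable and one flux besides the control, and reproduces the Raviart–Thomas solution itself. We are not aware of an earlier penalization with these properties.

Two classical ideas enter the construction. The first is the partial Legendre transform by which Cherkaev and Gibiansky [6] turned saddle point principles for lossy media into minimum principles; see [12], and [15] for a finite element method. For $\beta=0$, the functional of Section 4 is a discrete relative of these principles. The second is the completion of squares with a solution of a Riccati inequality, used by Protter [14] to bound eigenvalues. We give a version of it that is exact for the hybrid method. This version is what permits exactness for each fixed control, and hence control constraints.

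Section 2 introduces the discretization and penalizes the state equation. Section 3 treats the control problem, its conditioning, and the optimality of the penalty weight. Section 4 gives the explicit variant for unconstrained controls, and Section 5 the continuous counterpart.

## 2 Discretization and exact penalization of the state equation

### 2.1 Discretization

Let $\{\mathcal T_h\}$ be a shape-regular family of conforming simplicial meshes, not necessarily quasi-uniform, and let $k\ge0$. Put $RT_k(K)=P_k(K)^d+xP_k(K)$; see [5] for the standard properties of this space. Let $Y_h$ and $W_h$ consist of the piecewise $RT_k$ fields and the piecewise $P_k$ functions. Let $M_h$ consist of the functions that are in $P_k$ on each face and vanish on $\partial\Omega$. We set

$$V_h=Y_h\cap H(\operatorname{div},\Omega),\qquad X_h=W_h\times M_h,\qquad Z_h=Y_h\times W_h .$$

The divergence is taken elementwise on $Y_h$. On an interior face $e$ between $K$ and $K'$, we write $[\tau]$ for the sum of the two outward normal components of $\tau$, and $h_e=h_K+h_{K'}$. Sums over $e$ run over interior faces. The mean of $z$ over $K$ is $z_K$.

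The space $Z_h$ carries the $L^2$ inner product. An operator on $Z_h$ is called *local* if it is block diagonal with respect to the elements. For a symmetric nonnegative operator $A$, we write $\|U\|_A^2=(AU,U)$.

A hat marks an element of $X_h$, and the same letter without the hat is its component in $W_h$. The discrete gradient $G\hat v\in Y_h$ of $\hat v=(v,\nu)$ is defined on each element by

$$(G\hat v,\tau)_K=-(v,\operatorname{div}\tau)_K+\langle\nu,\tau\cdot n\rangle_{\partial K}\qquad\forall\tau\in RT_k(K). \tag{3}$$

Put $S\hat v=(G\hat v,v)$ and $D\tau=(\tau,\operatorname{div}\tau)$, so that $\|D\tau\|=\|\tau\|_{\rm div}$. Summing (3) over the elements gives

$$((\tau,p),S\hat v)=(p-\operatorname{div}\tau,v)+\sum_e\langle[\tau],\nu\rangle_e\qquad\forall(\tau,p)\in Z_h. \tag{4}$$

**Lemma 1** *The orthogonal complement of $SX_h$ in $Z_h$ is $DV_h$. Moreover, there is $c_0$, depending only on $d$, $k$ and the shape-regularity, such that*

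$$\|v-v_K\|_K^2+h_K\|\nu-v_K\|_{\partial K}^2\le c_0^2h_K^2\|G\hat v\|_K^2 \tag{5}$$

*for every $v\in P_k(K)$ and every facewise $P_k$ function $\nu$ on $\partial K$. In particular, $G$ is injective on $X_h$.*

*Proof* In (4), we have $p-\operatorname{div}\tau\in W_h$ and $[\tau]\in P_k(e)$. Hence (4) vanishes for all $\hat v$ exactly when $p=\operatorname{div}\tau$ and $\tau\in V_h$.

Since $G(1,1)=0$ on $K$, we may assume $v_K=0$ in (5). The degrees of freedom of $RT_k(K)$ are the normal traces and the moments against $P_{k-1}(K)^d\supset\nabla P_k(K)$. Thus there is $\tau\in RT_k(K)$ such that $\tau\cdot n=h_K\nu$ and $\operatorname{div}\tau+v$ is constant. Selecting it by a fixed linear rule on the reference simplex and applying the Piola map, we get

$$\|\tau\|_K\le c_0h_K\big(\|v\|_K^2+h_K\|\nu\|_{\partial K}^2\big)^{1/2}.$$

By (3), $(G\hat v,\tau)_K=\|v\|_K^2+h_K\|\nu\|^2_{\partial K}$, and (5) follows.

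If $G\hat v=0$, then $v$ and $\nu$ equal one constant on each element and its boundary. These constants vanish because $\nu$ is single-valued and zero on $\partial\Omega$. ∎

In Sections 2–4 we assume $f\in W_h$ and $U_d:=(\sigma_d,u_d)\in Z_h$. Replacing general data by their $L^2$-projections changes the discrete cost only by a constant. Let $H(g,z)=(\beta g,\alpha z)$. For $q\in W_h$, the state $\hat u=(u,\lambda)$ and the adjoint state $\hat w=(w,\mu)$ solve

$$(G\hat u,G\hat z)=(f+q,z)\qquad\forall\hat z\in X_h, \tag{6}$$

$$(G\hat w,G\hat z)=(H(S\hat u-U_d),S\hat z)\qquad\forall\hat z\in X_h. \tag{7}$$

With the fluxes $\sigma=G\hat u$ and $\varphi=G\hat w-\beta(\sigma-\sigma_d)$, which belong to $V_h$ by Lemma 1, these are the unpenalized hybrid equations (40)–(41) of [13]. The reduced cost

$$j_h(q)=\tfrac12\|S\hat u-U_d\|_H^2+\tfrac\gamma2\|q\|^2$$

has gradient $\gamma q+w$.

### 2.2 Penalization

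The usual penalty replaces the energy $\|G\hat v\|^2$ by $\|G\hat v\|^2+\varepsilon\|v\|^2$. This is a local positive-definite form in $S\hat v$, and can therefore be inverted on each element. We look for such a form that leaves the energy unchanged.

An *exact weight with parameter $\varepsilon>0$* is a local symmetric operator $A$ on $Z_h$ such that

$$(AS\hat v,S\hat v)=\|G\hat v\|^2\qquad\forall\hat v\in X_h, \tag{8}$$

$$\delta\|g\|^2+\varepsilon\|z\|^2\le (A(g,z),(g,z))\le C_A\|(g,z)\|^2\qquad\forall(g,z)\in Z_h, \tag{9}$$

with $\delta,C_A>0$ independent of $h$.

**Theorem 1** *(a) There is $\varepsilon_0>0$, depending only on $c_0$ and the diameter of $\Omega$, such that exact weights exist on all meshes of the family whenever $0<\varepsilon\le\varepsilon_0$.*

*(b) For each $\varepsilon\in(0,\Lambda)$, exact weights exist for all sufficiently small $h$.*

*(c) If exact weights with parameter $\varepsilon$ exist on a sequence of meshes with $h\to0$, then $\varepsilon<\Lambda$.*

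*Proof* Let $g\in RT_k(K)$. By (5), there is a unique pair $(v,\nu)$ on $K$ with $v_K=0$ whose discrete gradient is the orthogonal projection of $g$ onto the range of the local operator (3). Denote this pair by $(L_Kg,L_{\partial K}g)$. Then

$$\|L_Kg\|_K^2+h_K\|L_{\partial K}g\|^2_{\partial K}\le c_0^2h_K^2\|g\|_K^2, \tag{10}$$

and every $\hat v=(v,\nu)\in X_h$ satisfies

$$L_KG\hat v=v-v_K,\qquad L_{\partial K}G\hat v=\nu-v_K. \tag{11}$$

Let $b\in H(\operatorname{div},\Omega)$ be piecewise $RT_0$. Define $A$ by the quadratic form

$$\begin{aligned}(A(g,z),(g,z))=\sum_K\Big\{&\|g\|_K^2+2z_K(g,b)_K+z_K^2\int_K\operatorname{div}b\,dx+\varepsilon\|z-z_K\|_K^2\\&+\langle b\cdot n,(L_{\partial K}g)^2\rangle_{\partial K}-\varepsilon\|L_Kg\|_K^2\Big\}.\end{aligned} \tag{12}$$

Take $(g,z)=S\hat v$. By (11), the two terms containing $\varepsilon$ cancel. Since $\operatorname{div}b$ is constant on $K$, (3) gives $(G\hat v,b)_K=\langle b\cdot n,\nu-v_K\rangle_{\partial K}$. The three terms containing $b$ therefore add up to $\langle b\cdot n,\nu^2\rangle_{\partial K}$. The sum of these quantities over $K$ is zero, because $[b]=0$ and $\nu=0$ on $\partial\Omega$. This proves (8).

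By (10), the terms on the second line of (12) contribute at most $\eta\|g\|^2$ in absolute value, where $\eta=c_0^2(h\|b\|_\infty+\varepsilon h^2)$. Suppose that, for some $s\in(0,1)$,

$$\operatorname{div}b-s^{-1}|b|^2\ge\varepsilon\ \text{ in }\Omega,\qquad \eta\le(1-s)/2. \tag{13}$$

Young's inequality $2z_K(g,b)_K\ge-s\|g\|_K^2-s^{-1}z_K^2\|b\|_K^2$ then gives the lower bound in (9) with $\delta=(1-s)/2$. The upper bound holds if $b$ and $\operatorname{div}b$ are bounded uniformly in $h$. It remains to choose $b$.

For (a), let $\ell$ be the diameter of $\Omega$, let $x_0\in\Omega$, and take $b=2\varepsilon(x-x_0)/d$ and $s=1/2$. Then $\operatorname{div}b=2\varepsilon$, $|b|\le\varepsilon\ell$ and $\eta\le2c_0^2\varepsilon\ell^2$. Thus (13) holds if $\varepsilon\ell^2\le\min\{1/2,1/(8c_0^2)\}$.

For (b), we first note that the first Dirichlet eigenvalue of the $r$-neighborhood of $\Omega$ tends to $\Lambda$ as $r\to0$. Indeed, it is at most $\Lambda$. Along subsequences, the normalized eigenfunctions converge weakly in $H^1$ and strongly in $L^2$ to a function vanishing outside $\overline\Omega$. This function lies in $H_0^1(\Omega)$ because $\Omega$ is Lipschitz, which gives the reverse inequality in the limit.

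Fix a neighborhood with first eigenvalue $\Lambda'>\varepsilon$ and positive eigenfunction $\phi$. The field $b_0=-\nabla\log\phi$ is smooth on $\overline\Omega$ and satisfies $\operatorname{div}b_0-|b_0|^2=\Lambda'$. Choose $s<1$ such that

$$\operatorname{div}b_0-s^{-1}|b_0|^2\ge(\Lambda'+\varepsilon)/2\quad\text{in }\Omega.$$

The lowest-order Raviart–Thomas interpolant $b$ of $b_0$ satisfies $\|b-b_0\|_\infty+\|\operatorname{div}(b-b_0)\|_\infty\le Ch$. Hence (13) holds for small $h$.

For (c), let $\Lambda_h=\min\{\|G\hat v\|^2:\hat v\in X_h,\ \|v\|=1\}$. From (8) and (9), $\varepsilon\le(1-\delta)\Lambda_h$. Let $\hat v$ consist of the cellwise and facewise $L^2$-projections of the first eigenfunction $\phi_1$ of $\Omega$. By (3), $G\hat v$ is the $L^2$-projection of $\nabla\phi_1$ onto $Y_h$. Since $\|v\|\to\|\phi_1\|$, we obtain

$$\limsup_{h\to0}\Lambda_h\le\Lambda, \tag{14}$$

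and so $\varepsilon\le(1-\delta)\Lambda$. ∎

*Remark 1* For $k=0$, let $\psi_e\in RT_0(K)$ have unit flux through the face $e$ and zero flux through the other faces. The contribution of $K$ to (12) is then

$$\|g\|_K^2+\sum_{e\subset\partial K}\big(z+(g,\psi_e)_K\big)^2\int_eb\cdot n\,ds,$$

where boundary faces are included. On the unit square one may take $b_0=a(\tan a(x_1-\frac12),\tan a(x_2-\frac12))$ with $a>0$ and $\varepsilon<2a^2<2\pi^2$.

To include a penalty on the multiplier, let $A$ be an exact weight and $\varepsilon_2\ge0$. Define a local symmetric operator $\tilde A$ by

$$(\tilde A(g,z),(g,z))=\|(g,z)\|_A^2-\varepsilon_2\sum_Kh_K\|z_K+L_{\partial K}g\|^2_{\partial K}.$$

By (10) and shape-regularity, the sum is at most $C\|(g,z)\|^2$. Hence there is $\varepsilon_2^*>0$, independent of $h$, such that $A/2\le\tilde A\le A$ for $0\le\varepsilon_2\le\varepsilon_2^*$.

**Theorem 2** *Let $0<\varepsilon_2\le\varepsilon_2^*$ and $q\in W_h$. The symmetric positive-definite problem*

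$$(\tilde A^{-1}(\xi,\operatorname{div}\xi+f+q),D\tau)+\sum_e\frac{1}{\varepsilon_2h_e}\langle[\xi],[\tau]\rangle_e=0\qquad\forall\tau\in Y_h \tag{15}$$

*has a unique solution $\xi\in Y_h$, and the solution of (6) is given by*

$$(\sigma,u)=\tilde A^{-1}(\xi,\operatorname{div}\xi+f+q),\qquad\lambda|_e=-[\xi]/(\varepsilon_2h_e).$$

*For $\varepsilon_2=0$, the formula for $(\sigma,u)$ holds if (15) is posed on $V_h$ without the jump terms.*

*Proof* Put $(\xi,p)=\tilde AS\hat u$. By (8), (11) and (6),

$$((\xi,p),S\hat v)=(f+q,v)-\varepsilon_2\sum_eh_e\langle\lambda,\nu\rangle_e\qquad\forall\hat v\in X_h .$$

Comparison with (4) gives $p=\operatorname{div}\xi+f+q$ and $[\xi]=-\varepsilon_2h_e\lambda$. Again by (4), $(S\hat u,D\tau)=\sum_e\langle\lambda,[\tau]\rangle_e$. This is (15) in both cases. Uniqueness follows from positive-definiteness. ∎

If $\tilde A$ is replaced by $(g,z)\mapsto(g,\varepsilon_1z)$, then (15) is the penalized state equation (73) of [13] after elimination of the scalar variables. The error of that scheme is thus removed by changing one matrix on each element.

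## 3 Exact penalization of the optimal control problem

For $t>0$ and $(\xi,\hat v,q)\in V_h\times X_h\times W_h$, define the shifted residual

$$R(\xi,\hat v,q)=(\xi-G\hat v,\ \operatorname{div}\xi+f+q)+tH(S\hat v-U_d)\in Z_h .$$

The next lemma contains the basic identity. Its parameter $\kappa$ is zero in this section and equals $1/\gamma$ in Section 4.

**Lemma 2** *Let $\kappa\ge0$, and let $B$ be a symmetric positive-definite operator on $Z_h$ such that*

$$\|S\hat z\|_B^2=2t\|G\hat z\|^2-t^2\|S\hat z\|_H^2+\kappa\|z\|^2\qquad\forall\hat z\in X_h. \tag{16}$$

*Let $\hat u,\hat w$ be the state and adjoint state of a control $q_0\in W_h$, and put $q=q_0+\kappa w$. For all $(\xi,\hat v)\in V_h\times X_h$, with $R=R(\xi,\hat v,q)$,*

$$\begin{aligned}\|S\hat v-U_d\|_H^2+\|R\|_{B^{-1}}^2={}&\|S\hat u-U_d\|_H^2+\kappa\|w\|^2\\&+\|S(\hat v+t\hat w-\hat u)\|_H^2+\|R-BS\hat w\|_{B^{-1}}^2 .\end{aligned} \tag{17}$$

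*The second line vanishes for exactly one pair $(\xi,\hat v)$, and this pair satisfies*

$$\hat v=\hat u-t\hat w,\qquad R=BS\hat w. \tag{18}$$

*Proof* Write $T=S\hat v-U_d$ and $\hat y=\hat v+t\hat w-\hat u$. We start from

$$\|R\|^2_{B^{-1}}=\|R-BS\hat w\|^2_{B^{-1}}+2(R,S\hat w)-\|S\hat w\|_B^2 .$$

Lemma 1 gives $(D\xi,S\hat w)=0$, and (6) for the control $q_0$ gives $(f+q,w)=(G\hat u,G\hat w)+\kappa\|w\|^2$. Hence

$$(R,S\hat w)=(G(\hat u-\hat v),G\hat w)+\kappa\|w\|^2+t(HT,S\hat w).$$

Together with (16), this yields

$$\|T\|_H^2+2(R,S\hat w)-\|S\hat w\|_B^2=\|T+tS\hat w\|_H^2-2(G\hat y,G\hat w)+\kappa\|w\|^2 .$$

Now $T+tS\hat w=(S\hat u-U_d)+S\hat y$. When the square is expanded, the mixed term equals $2(G\hat w,G\hat y)$ by (7). This proves (17).

Next, take $\hat v=\hat u-t\hat w$. By (6), (7) and the polarized form of (16), every $\hat z\in X_h$ satisfies

$$(R(0,\hat v,q),S\hat z)=\kappa(w,z)+2t(G\hat w,G\hat z)-t^2(HS\hat w,S\hat z)=(BS\hat w,S\hat z).$$

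By Lemma 1, $BS\hat w-R(0,\hat v,q)=D\xi$ for some $\xi\in V_h$. This pair satisfies (18), so the second line of (17) vanishes.

Finally, let $(\tau,\hat z)$ be the difference of two pairs for which that line vanishes. Then $HS\hat z=0$, and consequently $D\tau=(G\hat z,0)$. Testing with $S\hat z$ gives $G\hat z=0$. Hence $\hat z=0$ and $\tau=0$. ∎

The obvious local operator satisfying (16) with $\kappa=0$ is $(g,z)\mapsto(t(2-\beta t)g,-\alpha t^2z)$, and it is never positive-definite. Exact weights repair this. For the rest of the section, let $A$ be an exact weight with parameter $\varepsilon$, let $E(g,z)=(0,z)$, and set

$$t=\frac{\varepsilon}{\alpha+\beta\varepsilon},\qquad m=\frac1{t\varepsilon}=\frac\alpha{\varepsilon^2}+\frac\beta\varepsilon,\qquad B=t(2-\beta t)A-\alpha t^2E. \tag{19}$$

By (8), $B$ satisfies (16) with $\kappa=0$. We have $0\le\beta t\le1$ and $\alpha t=\varepsilon(1-\beta t)$, while $0\le A-\varepsilon E\le A$ by (9). Therefore

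$$B=tA+t(1-\beta t)(A-\varepsilon E),\qquad tA\le B\le2tA. \tag{20}$$

The penalized cost is

$$J_\varepsilon(\xi,\hat v,q)=J(v,G\hat v,q)+\tfrac12\|R(\xi,\hat v,q)\|^2_{B^{-1}} .$$

Since $B$ is local, $J_\varepsilon$ is a sum of element contributions.

**Theorem 3** *For every $q\in W_h$,*

$$\min_{(\xi,\hat v)\in V_h\times X_h}J_\varepsilon(\xi,\hat v,q)=j_h(q).$$

*The minimizer is unique, and the solutions of (6) and (7) are recovered from it elementwise by*

$$(G\hat w,w)=B^{-1}R,\qquad\mu|_{\partial K}=w_K+L_{\partial K}G\hat w,\qquad\hat u=\hat v+t\hat w. \tag{21}$$

*Consequently, for any set $Q_{ad}\subset W_h$, a control minimizes $j_h$ over $Q_{ad}$ if and only if it is the last component of a minimizer of $J_\varepsilon$ over $V_h\times X_h\times Q_{ad}$.*

*Proof* Apply Lemma 2 with $\kappa=0$, and add $\gamma\|q\|^2$ to both sides of (17). The formulas (21) follow from (18) and (11). The last statement follows by minimizing first over $(\xi,\hat v)$. ∎

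*Remark 2* Every error estimate for the unpenalized method now holds with $\varepsilon$ fixed. For example, take $Q_{ad}=W_h$ under the hypotheses of [13, Theorem 8]: a convex polygon, quasi-uniform meshes, even $k$, smooth solutions, and Fortin interpolation of $\sigma_d$. The control post-processed from $(w,\mu)$ then has $L^2$-error $O(h^{k+2})$. The term $|\varepsilon|$ of [13, Theorem 12] is absent.

We turn to the conditioning. For $x=(\xi,\hat v,q)$, let $a_\varepsilon(x)$ be the Hessian form of $J_\varepsilon$, that is, $2J_\varepsilon(x)$ for zero data. Define

$$\|x\|_*^2=m\big(\|\xi\|_{\rm div}^2+\|G\hat v\|^2\big)+(\gamma+m)\|q\|^2 .$$

**Theorem 4** *There are $c,C>0$, depending only on $\varepsilon$, $\delta$ and $C_A$, such that*

$$\frac{c\,\gamma}{\gamma+m}\|x\|_*^2\le a_\varepsilon(x)\le C\|x\|_*^2\qquad\forall x\in V_h\times X_h\times W_h .$$

*Proof* Take zero data, so that $a_\varepsilon(x)=\|S\hat v\|_H^2+\gamma\|q\|^2+\|R\|^2_{B^{-1}}$. By (9) and (20), $\|R\|^2_{B^{-1}}$ is equivalent to $m\|R\|^2$. By (8), (9) and (19),

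$$\varepsilon\|v\|^2\le\|G\hat v\|^2,\qquad\|S\hat v\|_H^2\le m\varepsilon\|G\hat v\|^2,\qquad\|tH\|\le\max\{1,\varepsilon\}.$$

These facts give the upper bound.

For the lower bound, test the definition of $R$ with $S\hat v$ and use Lemma 1:

$$\|G\hat v\|^2=t\|S\hat v\|_H^2+(q,v)-(R,S\hat v).$$

Young's inequality gives $\|G\hat v\|^2\le2t\|S\hat v\|_H^2+C(\|q\|^2+\|R\|^2)$. The definition of $R$ also gives $\|\xi\|_{\rm div}\le C(\|R\|+\|G\hat v\|+\|q\|)$. Since $mt=1/\varepsilon$, we conclude that

$$\|x\|_*^2\le C\big(a_\varepsilon(x)+m\|q\|^2\big). \tag{22}$$

It remains to use $\gamma\|q\|^2\le a_\varepsilon(x)$. ∎

The reduced Hessian of (1)–(2) has condition number $1+(\alpha/\Lambda^2+\beta/\Lambda)/\gamma$. Thus the sparse problem, measured in $\|\cdot\|_*$, is as well conditioned as the reduced one, up to a factor independent of $h,\alpha,\beta,\gamma$.

**Corollary 1** *Let $Q_{ad}\subset W_h$ be nonempty, closed and convex. Choose a block diagonal inner product whose norm is uniformly equivalent to $\|\cdot\|_*$ and whose control block is a multiple of the $L^2$ product. With a suitable fixed steplength, the projected gradient method for $J_\varepsilon$ contracts by a factor $1-c\gamma/(\gamma+m)$, where $c>0$ is independent of $h,\alpha,\beta,\gamma$.*

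*Proof* By Theorem 4, the Hessian in this inner product has its spectrum in an interval $[c_1\gamma/(\gamma+m),C_1]$. The gradient step of length $1/C_1$ therefore contracts by the stated factor, and the projection is nonexpansive. ∎

A step consists of a sparse matrix-vector product, the $L^2$-projection onto $Q_{ad}$, and one application each of fixed preconditioners for $\|\xi\|^2_{\rm div}$ (see [2]) and $\|G\hat v\|^2$. No state or adjoint equation is solved.

Our last result in this section concerns the weight given to the residual of the balance equation. For zero data, this residual equals $q$ at the point $(0,0,q)$.

**Theorem 5** *Let the data be zero. The penalty term of $J_\varepsilon$ satisfies*

$$\tfrac12\|R(0,0,q)\|_{B^{-1}}^2\le\tfrac m2\|q\|^2\qquad\forall q\in W_h.$$

*Conversely, let $P$ be any function on $V_h\times X_h\times W_h$ such that, for all $q\in W_h$,*

$$\inf_{\xi,\hat v}\big\{J(v,G\hat v,q)+P(\xi,\hat v,q)\big\}=j_h(q),\qquad P(0,0,q)\le\tfrac{m'}2\|q\|^2 .$$

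*Then $m'\ge\alpha/\Lambda_h^2+\beta/\Lambda_h$.*

*Proof* By (9) and (20), $B\ge t\varepsilon E$. Hence

$$\|(0,q)\|^2_{B^{-1}}=\sup_{(g,z)\in Z_h}\big\{2(q,z)-\|(g,z)\|_B^2\big\}\le m\|q\|^2 .$$

For the converse, let $\hat\phi$ attain the minimum defining $\Lambda_h$. The control $q=\phi$ has norm one and state $\hat\phi/\Lambda_h$. Evaluating at $(\xi,\hat v)=0$ gives

$$\gamma+\alpha/\Lambda_h^2+\beta/\Lambda_h=2j_h(\phi)\le\gamma+m'. \qquad∎$$

By (14), no penalty that is exact for every control can have an asymptotic weight below $\alpha/\Lambda^2+\beta/\Lambda$. By Theorem 1(b) and (19), our construction comes arbitrarily close to this value on fine meshes. The constants of Theorem 4 are not claimed to remain bounded as $\varepsilon\uparrow\Lambda$.

## 4 Parameter-uniform estimates for unconstrained controls

When $Q_{ad}=W_h$, the control cost supplies the missing positivity, and no exact weight is needed. For $t>0$ with $\beta t<2$ and $\rho:=\alpha\gamma t^2<1$, define on $V_h\times X_h$

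$$\begin{aligned}F_t(\xi,\hat v)={}&\frac\alpha2\|v-u_d\|^2+\frac\beta2\|G\hat v-\sigma_d\|^2+\frac{\|\xi-G\hat v+\beta t(G\hat v-\sigma_d)\|^2}{2t(2-\beta t)}\\&+\frac{\gamma\,\|\operatorname{div}\xi+f+\alpha t(v-u_d)\|^2}{2(1-\rho)} .\end{aligned}$$

Let $a_t$ be its Hessian form. We compare it with the block diagonal form

$$n_t(\xi,\hat v)=\frac{\|\xi\|^2+\|G\hat v\|^2}{t(2-\beta t)}+\frac{\gamma\|\operatorname{div}\xi\|^2+\alpha\|v\|^2}{1-\rho}.$$

**Theorem 6** *Let $\mathcal T_h$ be any conforming simplicial mesh and $k\ge0$. Let $\bar q$ minimize $j_h$ over $W_h$, with state $\hat u$, adjoint state $\hat w$, and fluxes $\sigma,\varphi$.*

*(a) The minimum of $F_t$ is $j_h(\bar q)$. It is attained only at $\xi=\sigma+t\varphi$, $\hat v=\hat u-t\hat w$, and*

$$\bar q=-\frac{\operatorname{div}\xi+f+\alpha t(v-u_d)}{1-\rho}.$$

*(b) If $t=1/(\beta+2\sqrt{\alpha\gamma})$, then $\frac27n_t\le a_t\le\frac{12}7n_t$.*

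*(c) If $\beta^2>4\alpha\gamma$ and $t=2/(\beta+\sqrt{\beta^2-4\alpha\gamma})$, then $a_t=n_t$. The control problem then splits into two independent positive-definite problems, one on $V_h$ and one on $X_h$.*

*Proof* The operator $B(g,z)=(t(2-\beta t)g,\gamma^{-1}(1-\rho)z)$ is positive-definite and satisfies (16) with $\kappa=1/\gamma$. Apply Lemma 2, which involves no mesh constants, with $q_0=\bar q=-w/\gamma$. Then $q=0$, the left-hand side of (17) is $2F_t$, and $\kappa\|w\|^2=\gamma\|\bar q\|^2$. This gives the minimum value and $\hat v$. The two components of $R=BS\hat w$ give the formulas for $\xi$ and $\bar q$.

Expanding the squares and using $(\operatorname{div}\xi,v)=-(\xi,G\hat v)$, we find

$$a_t(\xi,\hat v)=n_t(\xi,\hat v)-\frac{2(1-\beta t+\rho)}{t(2-\beta t)(1-\rho)}\,(\xi,G\hat v).$$

Put $\omega=\sqrt{\alpha\gamma}$. The mixed term can be estimated in two ways:

$$2|(\xi,G\hat v)|\le\|\xi\|^2+\|G\hat v\|^2,\qquad2\omega|(\xi,G\hat v)|\le\gamma\|\operatorname{div}\xi\|^2+\alpha\|v\|^2 .$$

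Adding these with the coefficients appearing in $n_t$ yields

$$|a_t-n_t|\le\theta\,n_t,\qquad\theta=\frac{|1-\beta t+\rho|}{1-\rho+\omega t(2-\beta t)} .$$

In case (b), $s=\omega t$ lies in $[0,\frac12]$, with $\beta t=1-2s$ and $\rho=s^2$. Thus $t$ is admissible and $\theta=(2s+s^2)/(1+s+s^2)$. The inequality $\theta\le5/7$ is equivalent to $(2s-1)(s+5)\le0$, which holds.

In case (c), $\beta t<2$ and $1-\beta t+\rho=0$. Hence $\rho<1$ and $\theta=0$. ∎

By (b), the condition number of $a_t$ relative to $n_t$ is at most 6. This bound does not depend on $\Omega$, the mesh, $k$, $\alpha$, $\beta$ or $\gamma$.

## 5 The continuous problem

The weights become explicit at the continuous level. Let the data again be arbitrary $L^2$ functions, and let $j(q)$ be the reduced cost of (1)–(2). Let $\varepsilon>0$, and let $b$ be a Lipschitz field on $\overline\Omega$ with

$$\operatorname{div}b-|b|^2=\varepsilon .$$

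If $\Omega\subset\{|x_1|<\ell\}$ and $\sqrt\varepsilon\,\ell<\pi/2$, one may take $b=\sqrt\varepsilon\tan(\sqrt\varepsilon x_1)e_1$. With $t$ and $m$ from (19), set

$$R_1=\xi-\nabla v+\beta t(\nabla v-\sigma_d),\qquad R_2=\operatorname{div}\xi+f+q+\alpha t(v-u_d),$$

$$\mathcal J_\varepsilon(\xi,v,q)=J(v,\nabla v,q)+\frac{\|R_1\|^2}{2t(2-\beta t)}+\frac m2\|R_2-b\cdot R_1\|^2 .$$

**Theorem 7** *For each $q\in L^2(\Omega)$, the functional $\mathcal J_\varepsilon(\cdot,\cdot,q)$ has a unique minimizer $(\xi_q,v_q)$ in $H(\operatorname{div},\Omega)\times H_0^1(\Omega)$, and the minimum is $j(q)$. For all $(\xi,v)$ in this space, with $\mathcal E^2=\|\xi-\xi_q\|^2_{\rm div}+\|\nabla(v-v_q)\|^2$,*

$$c\,m\,\mathcal E^2\le\mathcal J_\varepsilon(\xi,v,q)-j(q)\le C\,m\,\mathcal E^2 ,$$

*where $c,C>0$ depend only on $\varepsilon$ and $\|b\|_\infty$.*

*Proof* Replace $X_h,V_h,W_h,Z_h,G$ by $H_0^1(\Omega)$, $H(\operatorname{div},\Omega)$, $L^2(\Omega)$, $L^2(\Omega)^{d+1}$, $\nabla$. The first assertion of Lemma 1 is then the definition of the weak divergence. The proof of Lemma 2 therefore applies to any bounded, symmetric, coercive $B$ satisfying (16).

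Integration by parts gives

$$\|\nabla z+bz\|^2+\varepsilon\|z\|^2=\|\nabla z\|^2\qquad\forall z\in H_0^1(\Omega). \tag{23}$$

Define $B$ by $\|(g,z)\|_B^2=t(2-\beta t)\|g+bz\|^2+t\varepsilon\|z\|^2$. This form is equivalent to $t\|(g,z)\|^2$. It satisfies (16) with $\kappa=0$, by (23) and $\alpha t=\varepsilon(1-\beta t)$. Since

$$(R,(g,z))=(R_1,g+bz)+(R_2-b\cdot R_1,z),$$

the last two terms of $\mathcal J_\varepsilon$ equal $\frac12\|R\|^2_{B^{-1}}$. Lemma 2 gives the first assertion.

The difference $\mathcal J_\varepsilon-j(q)$ is half the Hessian form at $(\xi-\xi_q,v-v_q,0)$. The proof of Theorem 4 used the weight only through the equivalence of $B$ with $t$ times the identity and the inequality $\varepsilon\|v\|^2\le\|\nabla v\|^2$, which now follows from (23). Its upper bound and (22), with zero control component, give the two estimates. ∎

Thus any conforming flux, scalar function and admissible control give a guaranteed upper bound for the optimal cost. Unlike the majorants of [10, 11], the bound is exact with fixed weights, and its excess over $j(q)$ is quadratic in the approximation error.

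We close with two limitations. The results are analytical, and no numerical experiments are reported. We also do not claim a faster solver for the unconstrained problem: robust preconditioners are known for indefinite optimality systems [16], and after static condensation both formulations carry two sets of face unknowns. What is gained is an exact, sparse minimum principle that remains valid under control constraints.
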